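# Towards the Limits of Top-n Training for Sequence Labeling: Tight Worst-Case Margin Bounds for SAPO and CRF

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-linear tagger can be normalized over all taggings, as in a conditional random field (CRF), or over the $n$ best, as in the SAPO method of Sun et al. They report that SAPO is more accurate and suggest that the short list acts as a regularizer. We determine the size of this effect on the worst-case test error under a margin condition. For every $n\ge2$, we bound the error of the $L_2$-regularized top-$n$ optimum. A three-tag chain with sentences of length at most $\ell$ matches the bound up to an absolute constant, provided that the normalized margin $\rho$ is at most $1/(9\ell)$ and the noise is small and either zero or above the inverse sample size. At a fixed small target error and a fixed, much smaller, positive noise level, top-5 training needs $\Theta(1/\rho^2)$ samples. CRF needs $\Theta(\ell/\rho^2)$, even if an oracle tunes its regularization strength. With a bounded fixed learning rate and moderate regularization, early stopping and averaging over exponentially many steps do not remove this gap.

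## 1. Introduction

Linear sequence labeling models are usually trained in one of two ways. Probabilistic methods such as CRF [1] compare the gold tagging with all other taggings. Search-based methods such as the structured perceptron [2] compare it with the output of the decoder. SAPO [3] lies in between, since it applies the CRF update to a list of the $n$ best taggings.

The theory in [3] treats SAPO as an approximation of CRF. The experiments show more, because $n=5$ is more accurate than CRF itself. The authors attribute this to CRF overfitting when it spreads probability over exponentially many outputs. To our knowledge this explanation has not been proved, and there are reasons to doubt it:

- Known risk bounds for the softmax loss grow with the logarithm of the number of outputs [4]. But they are upper bounds on the loss, and a large loss need not cause any tagging error.
- On separable data, CRF tends to the maximum-margin direction as the regularizer vanishes [5]. Thus careful tuning might remove the gap.
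- Online training is often stopped early or averaged, so a bad optimum might not matter.

We show that the effect is real in the worst case, and that it is of order $\log n$ and no larger. The contributions are as follows:

- **For the optimum**, we prove matching upper and lower bounds on the test error, jointly in the list size, sample size, margin, noise level and regularization strength (Theorems 1 and 2). The lower bound holds for $\rho\le1/(9\ell)$ and for small noise that is zero or at least $2/m$, where $m$ is the sample size.
- **For tuning**, one task defeats all regularization strengths together once it contains a little noise. At fixed small error and noise levels, CRF needs $\Theta(\ell)$ times as many samples as SAPO with constant $n$ (Corollary 1).
- **For the online algorithm**, the lower bound extends to all iterates and their averages for exponentially many steps, given a bounded fixed learning rate and moderate regularization. We also find how large a learning rate avoids it (Theorems 3 and 4).

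## 2. Proposed construction

We first fix the setting. Then we describe the hard task and compare short and long lists on it.

### 2.1 Top-n learning under a margin condition

A sample is $z=(x,y^*)$, and $x$ has a finite set of at least two outputs. With feature vector $F$, write
$$\Delta(z,y)=F(x,y^*)-F(x,y).$$
We call $w^T\Delta(z,y)$ the *deficit* of $y$. We normalize so that $\|\Delta(z,y)\|\le1$. A common rescaling of the features only rescales the margin, regularizer and learning rate.

A distribution $D$ has **margin $\rho$ and noise $h$** if there is a vector $u$ with $\|u\|\le1$ such that
$$\mathbb E\,\xi(z)\le h,\qquad \xi(z)=\max_{y\ne y^*}\big(1-u^T\Delta(z,y)/\rho\big)_+ .$$
This is the usual hinge condition from perceptron analysis, and $h=0$ is the separable case.

The test error $\operatorname{err}(w)$ is the probability that some wrong output has deficit at most zero. Our lower bounds use only strictly negative deficits, so they do not depend on how ties are treated.

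Let $Y_n$ be a list of the $n\ge2$ best outputs under $w$, or of all outputs if there are fewer. Define
$$L_n(w;z)=\log\sum_{y\in Y_n}e^{-w^T\Delta(z,y)},\qquad q(y)=e^{-w^T\Delta(z,y)-L_n(w;z)}\quad(y\in Y_n).$$
The training set $S$ consists of $m$ independent samples. SAPO starts at $w_0=0$, draws a sample uniformly from $S$ at each step, and breaks ties by a fixed rule. In the form analyzed in [3], its update is
$$w_{t+1}=\Big(1-\frac{\gamma\lambda}{m}\Big)w_t+\gamma g_t,\qquad g_t=\sum_yq(y)\Delta(z,y).\tag{1}$$

The loss $L_n$ is the maximum of a log-sum-exp over all lists of the given size, so it is convex (see [6] for such top-$k$ functions). Hence (1) is a stochastic subgradient step for the problem
$$w_{n,\lambda}=\arg\min_w\ \sum_{z\in S}L_n(w;z)+\frac\lambda2\|w\|^2,\qquad\lambda>0.\tag{2}$$
When the list contains every output, (2) is the CRF objective and (1) is CRF training by stochastic gradient descent.

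### 2.2 A hard tagging task

Fix integers $\ell,m\ge1$ and parameters satisfying
$$0<\rho\le\frac1{9\ell},\qquad 0\le h\le\frac1{25},\qquad h=0\ \text{ or }\ hm\ge2.\tag{3}$$
The restriction on $\rho$ is natural. In an unconstrained first-order chain, tag changes at non-adjacent positions have additive effects on $\Delta$. Thus any sentence of length $\ell$ with $\xi=0$ already forces $\rho\le2/\ell$.

Let $0<\varepsilon\le1/400$, and put $r=3\rho$ and $s=\lfloor r^{-2}\rfloor-2$. The tags are $\{0,1,2\}$ and every tagging is allowed. The gold tagging is always all zeros. All features are sums of Boolean indicators of one tag or two adjacent tags, multiplied by $r$. There are two shared features, $A$ and $B$.

The distribution $D_\varepsilon$ has three kinds of sentences.

- **Rare words**, with total probability $\varepsilon$. The sentence is a single word $j$, uniform among $100m^2$ words. Tag 0 fires $A$. Tags 1 and 2 both fire $B$, together with $s$ features private to word $j$.
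- **An exception**, with probability $h/2$. The sentence is a single word. Tag 0 fires $B$, and tags 1 and 2 fire $A$.
- **A long sentence**, with the remaining probability. It has $\ell$ words, and $A$ fires wherever a maximal run of nonzero tags begins.

Let $e_a,e_b$ be the negatives of the coordinate vectors of $A,B$. Let $e_j$ be the negative sum of the private coordinate vectors of word $j$, scaled to unit length. Put $\nu=r^2s$, which lies in $[2/3,1]$, and define
$$a=r\,w^Te_a,\qquad b=r\,w^Te_b,\qquad p_j=\sqrt\nu\,w^Te_j,\qquad d=b-a.$$
The wrong outputs are as follows.

| Sentence | $\Delta$ | Deficit |
|---|---|---|
| long, tagged with $k$ runs | $kr\,e_a$ | $ka$ |
| rare word $j$ | $r(e_b-e_a)+\sqrt\nu\,e_j$ | $d+p_j$ |
| exception | $r(e_a-e_b)$ | $-d$ |

All these vectors have norm at most 1. The vector $u=(e_a+2e_b)/3$ gives deficits $k\rho$, $\rho$ and $-\rho$. Therefore $D_\varepsilon$ has margin $\rho$ and noise $h$.

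### 2.3 Comparison and discussion

The long sentence has at least $2^\ell$ wrong taggings with a single run. Any $a>0$ decodes it correctly. However, the gold tagging holds most of the probability only when $a$ is at least about $\log\bar n$, where
$$\bar n=\min\{n,2^\ell\}.$$
CRF therefore keeps raising $a$ long after the decoding is right, while a short list relaxes much earlier.

To tag the rare words in $S$, the learner can either raise $b$ above $a$ or memorize each word through $p_j$. Only the first choice helps on new words. As $a$ grows, memorizing becomes the cheaper choice. A very weak regularizer would undo this preference on separable data, but with noise it lets the exceptions hold $d$ below zero.

The example relies on taggings that are far from the gold one and still have a small margin. This is necessary. Suppose that there are $K$ tags and that $u^T\Delta(z,y)$ is always at least $\rho$ times the Hamming distance from $y$ to $y^*$, as in [7]. Then Theorem 1 below holds with $\ell K$ in place of $n$ in the bound (Appendix A.2).

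## 3. Theoretical analysis

Here we treat the optimum, the tuning of $\lambda$, and the online iterates in turn. All proofs are in the Appendix.

### 3.1 Test error of the optimum

Define
$$\Phi_n(\lambda)=\frac1{\log(1+1/\lambda)}\left[\frac h\lambda+\frac{\log\big(n(1+\rho^2m/\lambda)\big)}{\rho^2m}\right].$$

**Theorem 1 (Upper bound).** *For every distribution with margin $\rho$ and noise $h$, every $n\ge2$ and every $\lambda>0$,*
$$\mathbb E\operatorname{err}(w_{n,\lambda})\le7\,\Phi_n(\lambda).$$

This holds for any output structure and any feature dimension. The number of outputs does not appear.

**Theorem 2 (Lower bound).** *Assume (3) and let $0<\varepsilon\le1/400$. With probability at least $1/3$ over $S\sim D_\varepsilon^m$, the following holds simultaneously for all $n\ge2$ and $\lambda>0$:*
$$\Phi_{\bar n}(\lambda)>800\,\varepsilon\quad\Longrightarrow\quad\operatorname{err}(w_{n,\lambda})\ge0.99\,\varepsilon.$$

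For $n\le3^\ell$ we have $n\le\bar n^2$, and so $\Phi_n\le2\Phi_{\bar n}$. Taking $\varepsilon=\min\{1/400,\Phi_{\bar n}(\lambda)/801\}$ shows that, under (3),
$$\sup_D\ \mathbb E\operatorname{err}(w_{n,\lambda})=\Theta\big(\min\{1,\Phi_n(\lambda)\}\big)\qquad(2\le n\le3^\ell).$$
The supremum is over three-tag chain tasks of length at most $\ell$ with margin $\rho$ and noise $h$. The constants are absolute, and $n=3^\ell$ is CRF.

The errors in Theorem 2 occur on one-word sentences. Hence the same formula holds for the expected fraction of wrong tags in a sentence.

### 3.2 Sample complexity with a tuned regularizer

Theorem 2 covers all $\lambda$ on one event, so it survives any tuning procedure.

**Corollary 1 (Optimal tuning).** *Let $0<\varepsilon\le1/1600$, $0<h\le\varepsilon/500$ and $n\ge2$. Put*
$$m^*=\frac1{\rho^2\varepsilon}\cdot\frac{\log(n/h)}{\log(\varepsilon/h)}.$$

*(a) If $m\ge100m^*$, then $\lambda=\sqrt{h/\varepsilon}$ gives $\mathbb E\operatorname{err}(w_{n,\lambda})\le\varepsilon$ on every distribution with margin $\rho$ and noise $h$.*

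*(b) If $\rho\le1/(9\ell)$, $n\le3^\ell$ and $2/h\le m\le10^{-6}m^*$, then on $D_{4\varepsilon}$*
$$\mathbb E\,\inf_{\lambda>0}\operatorname{err}(w_{n,\lambda})>\varepsilon.$$

Fix $\varepsilon$ and $h$ and let $\ell$ grow. The worst-case sample complexity is then $\Theta(\log n/\rho^2)$. This is $\Theta(1/\rho^2)$ for $n=5$ and $\Theta(\ell/\rho^2)$ for CRF. In particular, the CRF optimum, which is the target of the convergence theorem in [3], can need $\Omega(\ell)$ times more data than its top-5 approximation.

### 3.3 Online iterates, early stopping, and averaging

**Theorem 3 (Lower bound for the iterates).** *For every $h\in(0,1/25]$ there is $c>0$ with the following property. Let $\rho\le1/(9\ell)$, $n\ge2$ and $\gamma>0$, and suppose that*
$$0\le\lambda\le\rho^2m,\qquad1\le\rho^2m\le\frac{c\log\bar n}{1+\gamma},\qquad1\le T\le\exp\frac{c}{(1+\gamma)\rho^2}.$$
*Run (1) on $S\sim D_{1/400}^m$. With probability at least $1/20$, every convex combination of $w_1,\dots,w_T$ has test error at least $1/500$.*

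The error level and the probability do not depend on $h$. For bounded $\gamma$, the theorem covers $\exp(\Omega(1/\rho^2))$ steps.

**Theorem 4 (Upper bound for the iterates).** *Let $n\ge2$, $\gamma>0$, $\lambda=0$ and $T=\lceil m/2\rceil$. On every distribution with margin $\rho$ and noise $h$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\operatorname{err}(w_t)\le8h+\frac{8+33\gamma^{-1}\log\big(n(1+\gamma\rho^2m)\big)}{\rho^2m}.$$

Take $h$ to be a sufficiently small constant and $\gamma=1$. SAPO with $n=5$ reaches error $O(h)$ from $O(1/\rho^2)$ samples, while CRF training needs $\Omega(\ell/\rho^2)$. More generally, for $\gamma\ge1$ the two theorems agree on the term $\log n/(\gamma\rho^2)$ throughout the range of Theorem 3. Within that range of $\lambda$ and $T$, CRF closes the gap only with a learning rate of order at least $\ell$, where Theorem 4 becomes the perceptron bound.

## 4. Related work

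The closest results concern unregularized gradient methods on separable data. Shamir [8] bounds the binary test error by $\tilde O(1/(\rho^2m))$ after enough steps, leaving logarithmic factors unresolved. Schliserman and Koren [4] treat $k$ classes. Their cross-entropy bound contains $\log^2k$ and further logarithmic factors, and their lower bounds concern the values of other surrogate losses. In sequence labeling $\log k$ is proportional to the sentence length, so these factors matter. Our bounds concern the decoding error, allow noise, and show that the correct power of the logarithm is one for the regularized optimum. Cortes et al. [9] give general upper bounds for structured prediction, and Pillutla et al. [10] use top-$K$ lists to smooth structured losses for faster optimization.

Our upper bounds combine known tools. The leave-one-out argument through dual coefficients follows Jaakkola and Haussler [11] and Zhang [12]. Controlling the error through the derivative of the loss, rather than its value, appears in Ji and Telgarsky [13]. Theorem 4 adapts the perceptron analysis [2].

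The lower bounds are the main new results. Competition between shared features and example-specific coordinates is a known cause of memorization [14]. Here the competition is created by the number of outputs in the normalizer. The proof of Theorem 3 uses an exponential drift argument in the style of Hajek [15].

## 5. Conclusions and future work

Under a margin condition, with fixed small error and positive noise, the worst-case sample complexity of regularized top-$n$ training grows like $\log n$. This supports the regularization explanation proposed for SAPO. It also limits the worst-case saving over CRF to a factor proportional to the sentence length.

These are worst-case results, and the constants are not optimized. They do not show that this mechanism causes the gains measured in [3], and they do not separate SAPO from the perceptron. It remains to treat inexact search, decaying learning rates, and per-word accuracy pooled over a corpus.

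## Appendix A. Proof

We first derive inequalities for a single update. The bounds then follow from them.

### A.1 The update term

Write $\psi=\lambda\log(1+1/\lambda)$ and $\sigma=\rho^2m/\lambda$, so that
$$\psi\,\Phi_n(\lambda)=h+\frac{\log(n(1+\sigma))}\sigma.$$
The inequalities $v/(1+v)\le\log(1+v)\le v/\sqrt{1+v}$ at $v=1/\lambda$ give
$$e^{-\psi/\lambda}\le\psi\le e^{-\psi/(2\lambda)}<1.\tag{4}$$

Call $q$ *admissible* at $(w,z)$ if it is a convex combination of the distributions of Section 2.1 over the possible top-$n$ lists. Put $\beta=1-q(y^*)$ and $g=\sum_yq(y)\Delta(z,y)$.

The subdifferential of a finite maximum of smooth convex functions is the convex hull of the active gradients. So the subgradients of $L_n$ are exactly the vectors $-g$. At the optimum of (2) there are therefore admissible $q_i$ with
$$\lambda w=\sum_ig_i.\tag{5}$$

**Lemma 1.** *Every admissible $q$ satisfies the following.*

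*(a) $\|g\|\le\beta$ and $u^Tg\ge\rho(\beta-\xi(z))$.*

*(b) $w^Tg\le\theta\beta+ne^{-\theta}$ for every real $\theta$.*

*(c) If $k$ wrong outputs have deficit at most $\mu$, where $1\le k\le n-1$, then $\beta\ge k/(k+e^\mu)$.*

*(d) If there are exactly two wrong outputs and both have deficit $\mu$, then $\beta\le2e^{-\mu}$.*

*Proof.* Each claim is preserved by convex combinations, so consider a single list.

(a) Use $\Delta(z,y^*)=0$, together with $\|\Delta\|\le1$ and $u^T\Delta\ge\rho(1-\xi)$ for wrong outputs.

(b) The best output has deficit at most zero, so $L_n\ge0$. Hence $w^T\Delta(z,y)\le-\log q(y)$ on the list, and $w^Tg$ is at most the entropy of $q$. The gold output contributes at most $\beta$ to the entropy, and the others contribute at most $\beta\log(n/\beta)$. Finally, $\beta\log(ne^{-\theta}/\beta)\le ne^{-\theta}-\beta$.

(c) If $y^*$ is not in the list, then $\beta=1$. Otherwise the list contains at least $k$ wrong outputs of deficit at most $\mu$, so $q(y^*)\le1/(1+ke^{-\mu})$.

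(d) This is trivial for $\mu\le0$. For $\mu>0$, each wrong output has probability at most $e^{-\mu}$ because $L_n\ge0$. ∎

### A.2 Upper bound for the optimum (Theorem 1)

Draw $m+1$ samples. Let $w$ be the optimum on all of them, with $g_i,\beta_i$ as in (5). Let $w^{-i}$ be the optimum without $z_i$. By exchangeability, $\mathbb E\operatorname{err}(w_{n,\lambda})$ is the expected fraction of indices $i$ for which $w^{-i}$ errs on $z_i$.

**Each such error forces $\beta_i\ge\psi/2$.** The objective without $z_i$ is $\lambda$-strongly convex, and by (5) it has the subgradient $g_i$ at $w$. Thus
$$\|w-w^{-i}\|\le\|g_i\|/\lambda\le\beta_i/\lambda.$$
If $w^{-i}$ errs on $z_i$, some wrong output therefore has deficit at most $\beta_i/\lambda$ under $w$. Lemma 1(c) gives $\beta_i\ge\frac12e^{-\beta_i/\lambda}$. If $\beta_i<\psi/2$, then (4) would give $\beta_i>\frac12e^{-\psi/(2\lambda)}\ge\psi/2$, a contradiction.

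**The sum of the $\beta_i$ is small.** Let $\theta=\log(n(1+\sigma))$ and $v=2\theta u/\rho$. By Lemma 1(a,b),
$$(v-w)^Tg_i\ge\theta\beta_i-2\theta\xi(z_i)-ne^{-\theta}.\tag{6}$$
By (5), the left sides sum to $\lambda(v-w)^Tw\le\lambda\|v\|^2/4\le\lambda\theta^2/\rho^2$. Divide by $\theta(m+1)$ and take expectations. Since $ne^{-\theta}\le1/\sigma$ and $\theta\ge\log2$,
$$\mathbb E\,\frac{\sum_i\beta_i}{m+1}\le2h+\frac\theta\sigma+\frac1{\sigma\theta}\le2h+\frac{3.1\,\theta}\sigma.$$
Multiplying by $2/\psi$ proves the theorem. ∎

For the remark in Section 2.3, let $\operatorname{dist}(y)$ be the Hamming distance to $y^*$. By Gibbs' inequality, the entropy of a single-list distribution $q$ is at most
$$\theta\,\mathbb E_q\operatorname{dist}+\log\sum_ye^{-\theta\operatorname{dist}(y)}\le\theta\,\mathbb E_q\operatorname{dist}+\ell Ke^{-\theta}.$$
Also $v^Tg\ge2\theta\,\mathbb E_q\operatorname{dist}$ and $\mathbb E_q\operatorname{dist}\ge\beta$. So (6) holds with $\ell K$ in place of $n$. The rest of the proof is unchanged, with $\theta=\log(\ell K(1+\sigma))$.

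### A.3 Lower bound for the optimum (Theorem 2)

Let $S$ contain $N$ rare words, $H$ exceptions and $M$ long sentences. Let $\mathcal E$ be the event that the rare words in $S$ are distinct and
$$N\le10\varepsilon m,\qquad M\ge m/2,\qquad H\ge hm/4.$$
A repeated rare word has probability at most $1/200$. By Markov's inequality, the conditions on $N$ and $M$ fail with probability at most $0.1$ and $0.045$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [16]. Together with (3), this bounds the failure probability of the condition on $H$ by $1/2$. Hence $\Pr(\mathcal E)\ge1/3$.

Fix $S\in\mathcal E$ and any $n,\lambda$. By (5), every unseen rare word has $p_j=0$. If $d<0$, all unseen rare words are mistagged, and the error is at least $0.99\varepsilon$. It remains to show that $d\ge0$ implies $\Phi_{\bar n}(\lambda)\le800\varepsilon$.

Let $Q$ and $U$ be the sums of $\beta_i$ over the rare words and the exceptions. Let $P$ be the sum, over the long sentences, of the expected number of runs under $q_i$. Then (5) reads
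$$\lambda a=r^2(P-Q+U),\qquad\lambda b=r^2(Q-U),\qquad\lambda p_j=\nu\beta_j.$$
Thus $d\ge0$ gives
$$2Q\ge2U+P,\qquad a\le b\le r^2Q/\lambda.\tag{7}$$

**Rare words.** Lemma 1(d) gives $\beta_j\le2e^{-\nu\beta_j/\lambda}$. If $\beta_j>2\psi$, the right side is at most $2e^{-\psi/\lambda}\le2\psi$, a contradiction. Hence
$$Q\le20\,\varepsilon\psi m.\tag{8}$$

**Exceptions.** Their deficit is $-d\le0$, so each has $\beta\ge1/2$ by Lemma 1(c). Therefore $hm/8\le U\le Q$, and
$$h\le160\,\varepsilon\psi.\tag{9}$$

**Long sentences.** At least $\bar n-1$ wrong outputs have deficit $a$. By Lemma 1(c), each long sentence has $\beta\ge\frac14\min\{1,\bar ne^{-a}\}$. Every wrong tagging has at least one run, so
$$P\ge\frac m8\min\{1,\bar ne^{-a}\}.$$
Put $\chi=320\varepsilon\psi$, which is less than 1. By (7) and (8), $\chi\ge\min\{1,\bar ne^{-a}\}$ and $a\le180\varepsilon\psi\sigma\le\sigma\chi$. Hence $\chi e^{\sigma\chi}\ge\bar n$, and
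$$\bar n(1+\sigma)\le(\chi+\sigma\chi)e^{\sigma\chi}\le e^{2\sigma\chi}.$$
That is, $\log(\bar n(1+\sigma))/\sigma\le640\,\varepsilon\psi$. Adding (9) gives $\Phi_{\bar n}(\lambda)\le800\varepsilon$. ∎

### A.4 Tuning (Corollary 1)

Put $\Lambda=\log(\varepsilon/h)$ and $X=\log(n/h)$, so that $X\ge\Lambda\ge\log500$. Write $\omega=\log(1+1/\lambda)=\psi/\lambda$.

(a) The function $\Phi_n$ decreases in $m$, so we evaluate it at $m=100m^*$. For $\lambda=\sqrt{h/\varepsilon}$ we have $\omega\ge\Lambda/2$ and $1+\sigma\le200X/h$. Hence $\log(n(1+\sigma))\le3X$, and
$$\Phi_n(\lambda)\le\frac{2\sqrt{h\varepsilon}}\Lambda+\frac{6\varepsilon}{100}\le\frac\varepsilon7.$$
Now apply Theorem 1.

(b) Suppose that $\Phi_{\bar n}(\lambda)\le3200\varepsilon$ for some $\lambda$, and let $\theta=\log(\bar n(1+\sigma))$. Then both $h$ and $\theta/\sigma$ are at most $3200\varepsilon\psi$. Since $\psi\le e^{-\omega/2}$ by (4), and $\theta\ge1/2$,
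$$\omega\le2\log(3200\varepsilon/h)\le5\Lambda,\qquad\sigma\ge\frac{e^{\omega/2}}{6400\,\varepsilon}.$$
The second inequality and $\log6400\le13\theta$ give $14\theta\ge\log(\bar n/\varepsilon)+\omega/2$. Therefore
$$\rho^2m=\lambda\sigma\ge\frac\theta{3200\,\varepsilon\omega}\ge\frac1{44800\,\varepsilon}\left(\frac{\log(\bar n/\varepsilon)}{5\Lambda}+\frac12\right)\ge\frac{\log(\bar n/h)}{224000\,\varepsilon\Lambda}.$$
Since $n\le\bar n^2$, this yields $m\ge m^*/448000$, contrary to the assumption.

So $\Phi_{\bar n}(\lambda)>800\cdot4\varepsilon$ for every $\lambda$. By Theorem 2, with probability at least $1/3$ every $\lambda$ has error at least $3.96\varepsilon$. ∎

### A.5 Lower bound for the iterates (Theorem 3)

Define
$$\alpha=h/10,\qquad\Gamma=\log(1200/h),\qquad V=12\Gamma e^{2\Gamma}.$$
We take $c$ small in terms of $h$, and in particular $c\le1/(74V)$. Put
$$Z=\frac1{(1+\gamma)\rho^2},\qquad\delta=\gamma r^2,\qquad\eta=\frac{\gamma\lambda}m,\qquad W=\lceil Vm(1+1/\gamma)\rceil.$$
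The assumptions give $1+\gamma\le c\log\bar n\le c\ell$. Consequently $m\ge Z\ge1/c$, $\bar n\ge3$ and $\eta\le\delta/9\le1/2$. In particular (3) holds.

Fix a training set in the event $\mathcal E$ of A.3, so that $N\le m/40$. Let $\tau$ be the first $t\ge1$ with $d_t\ge0$. We show that $\Pr(\tau>T)\ge0.18$. This suffices, because on $\{\tau>T\}$ every convex combination of $w_1,\dots,w_T$ has $d<0$, and has $p_j=0$ on unseen words.

**Recursion.** Update (1) gives $d_{t+1}=(1-\eta)d_t+\delta\zeta_t$, where

- $\zeta_t=2\beta$ if a rare word is drawn;
- $\zeta_t=-2\beta$ if an exception is drawn;
- $\zeta_t\le-\beta$ if a long sentence is drawn.

Also $b_{t+1}\le(1-\eta)b_t+\delta$, so $b_t\le\delta\min\{t,1/\eta\}$. Each $p_j$ is nonnegative. It is multiplied by $1-\eta$ at every step, and it gains $\gamma\nu\beta$ when word $j$ is drawn.

**Coverage.** Call a time $t\ge W$ *uneven* if at least $hm/200$ training indices were each drawn fewer than $W/(2m)$ times in steps $t-W,\dots,t-1$. In that case some set of $\lceil hm/200\rceil$ indices received less than half its expected number of draws. Chernoff's bound and a union bound give
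$$\Pr(t\text{ is uneven})\le2^me^{-hVm/1600}\le e^{-m}.$$

**Drift.** Suppose that $t<\tau$, that $t$ is not uneven, and that $d_t\ge-\alpha$. We claim that, conditionally on the past,
$$\mathbb E\,e^{\zeta_t}\le1-h/50.\tag{10}$$
We use $e^{2\beta}-1\le7\beta$ on $[0,1]$ and $1-e^{-1/2}\ge0.39$.

*Case 1: $t<W$ or $\eta W>1/2$.* Then
$$a_t=b_t-d_t\le2\delta W+1\le37V(1+\gamma)\rho^2m\le\tfrac12\log\bar n\le\log(\bar n-1).$$
By Lemma 1(c), long sentences have $\beta\ge1/2$. Thus $\mathbb E\,e^{\zeta_t}-1\le7/40-0.39/2=-1/50$.

*Case 2: $t\ge W$ and $\eta W\le1/2$.* Now $(1-\eta)^W\ge1/2$. Consider a rare word $j$ drawn at least $W/(2m)$ times in the last $W$ steps. We show that $p_j\ge\Gamma$ at time $t$.

If $p_j\ge2\Gamma$ at some time in this window, the claim follows because at least half of that value remains. Otherwise every draw of $j$ in the window had deficit at most $2\Gamma$, since $d\le0$ before $\tau$. By Lemma 1(c), each such draw added at least $\gamma e^{-2\Gamma}/3$, and at least half of it remains. There were at least $V/(2\gamma)$ draws, so $p_j\ge Ve^{-2\Gamma}/12=\Gamma$.

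By Lemma 1(d), such a word has $\beta_j\le2e^{\alpha-\Gamma}\le h/200$. Fewer than $hm/200$ other rare words are in $S$, so $\sum_j\beta_j\le hm/100$. Exceptions have deficit at most $\alpha\le1$, and hence $\beta\ge1/4$. Therefore
$$\mathbb E\,e^{\zeta_t}-1\le0.07h-0.39h/4\le-h/50.$$
This proves (10).

**Crossing probability.** Stop the process at $\tau$ or at the first uneven time, whichever comes first. Let $G_t$ be the stopped version of $e^{d_t/\delta}$. Before stopping there are two possibilities.

- If $d_t\ge-\alpha$, the decay term multiplies $G_t$ by at most $e^{\eta\alpha/\delta}\le e^{h/90}$. By (10), the conditional expectation of $G_{t+1}$ is at most $G_t$.
- If $d_t<-\alpha$, then $G_{t+1}\le e^{2-\alpha/(2\delta)}\le e^{2-hZ/180}$.

Hence in all cases
$$\mathbb E[G_{t+1}\mid\text{past}]\le G_t+e^{2-hZ/180}.$$

The first draw is a long sentence with probability $\pi\ge1/2$, and then $G_1\le e^{-1/2}$. If $\tau\le T$ and no time up to $T$ is uneven, then $G_T\ge1$. Markov's inequality on the event that the first draw is long gives
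$$\Pr(\tau>T)\ge\pi(1-e^{-1/2})-Te^{2-hZ/180}-Te^{-m}.$$
Since $T\le e^{cZ}$ and $m\ge Z\ge1/c$, the last two terms total at most $0.015$ for small enough $c$. So $\Pr(\tau>T)\ge0.18$. Multiplying by $\Pr(\mathcal E)\ge1/3$ completes the proof. ∎

### A.6 Upper bound for the iterates (Theorem 4)

Let $\theta=\log(n(1+\gamma\rho^2m))$, $\theta'=2\theta+\gamma$ and $v=\theta'u/\rho$. Write $\beta_t,\xi_t$ for the values on the sample drawn at step $t$. Lemma 1(a,b) and $\|g_t\|^2\le\beta_t$ give
$$\|w_{t+1}-v\|^2-\|w_t-v\|^2\le-\gamma\big(\theta'\beta_t-2\theta'\xi_t-2ne^{-\theta}\big).$$
Sum over $t<T$. Using $Tne^{-\theta}\le1/(\gamma\rho^2)$ and $2/\theta'\le2.1\theta$, we get
$$\sum_{t<T}\beta_t\le2\sum_{t<T}\xi_t+\frac{1+4.1\,\theta/\gamma}{\rho^2}.$$

The drawn indices are independent of $S$, so $\mathbb E\,\xi_t\le h$. Before step $t<T$, at most $m/2$ indices have been drawn. With conditional probability at least $1/2$, the next sample is therefore new, and it is then distributed as $D$ independently of $w_t$. An error on it forces $\beta_t\ge1/2$ by Lemma 1(c). Thus $\mathbb E\operatorname{err}(w_t)\le4\,\mathbb E\beta_t$. Dividing by $T\ge m/2$ proves the theorem. ∎
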